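# SHARP LIMITS FOR A DENSE MINIMIZER OF EMPIRICAL RISK OVER LOCALLY FINITE-DIMENSIONAL CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Podlewski and Szkutnik [Opuscula Math. 36 (2016), 671–679] bounded the risk of a dense minimizer in inverse problems under a positivity condition on the operator and a doubling condition on the class. We determine how small the class must be for positivity to be dropped. For countable classes, their boundedness and operator-norm assumptions give the rate $(\log n/n)^{1/(1+a)}$, where $a$ is the index of ill-posedness, provided that the entropy integral converges with its logarithm erased. For every regular bound on the bracketing numbers that makes this integral diverge, we construct a deconvolution problem satisfying all their assumptions but positivity, in which the dense minimizer almost surely stays away from the truth at every sample size. We also show that, for $2\le p<\infty$, their Besov criterion for the doubling condition is valid exactly when $\alpha\ge 1/p$, and we find the order of the logarithm of the best doubling constant.

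**Keywords:** inverse problem, empirical risk minimization, bracketing, doubling dimension.

**Mathematics Subject Classification:** 62G07, 41A46.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be i.i.d. with density $Af$ with respect to a measure $\mu$. Here $A:L_2(\mathbb R^d)\to L_2(\mu)$ is a known bounded linear operator, injective and with dense range, and $f$ is an unknown member of a class $\mathcal F$. The class lies in the domain of the closed operator $Q=(A^{-1})^*$. A *dense minimizer* is an estimator $\hat f\in\mathcal F$ such that

$$\gamma_n(\hat f)\le\inf_{g\in\mathcal F}\gamma_n(g)+\epsilon_n,\qquad \gamma_n(g)=\|g\|_2^2-\frac2n\sum_{i=1}^n(Qg)(Y_i).$$

Klemelä and Mammen [8, 9] stated a bound for its risk in terms of an entropy integral, assuming that $Q$ preserves positivity. Podlewski and Szkutnik [12] pointed out gaps in the proof and closed them by requiring $\mathcal F$ to be locally finite-dimensional in a bracketing sense (cf. [4]). They verified this requirement for classes on whose differences the $B^\alpha_{p,\infty}$-norm is at most $M$ times the $L_2$-norm, with $p\ge2$ and $\alpha>1/p$.

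Positivity fails in deconvolution, and one might hope that an assumption as strong as finite-dimensionality makes it superfluous. We give an exact integral test for this. If $\mathcal F$ is covered by $O(\delta^{-k})$ brackets of size $\delta$, the test reads $k<2(1-a)$. Already at $k=2(1-a)$ the dense minimizer can be inconsistent while all the other assumptions of [12] hold. The same construction shows that the Besov criterion fails for $\alpha<1/p$. It remains valid at $\alpha=1/p$, although Besov balls then have no finite bracketing. At this endpoint the logarithm of the best doubling constant has order $M^p\log M$, instead of $M^{1/\alpha}$.

The integral of the square root of the covering numbers is a classical criterion for continuity of square-integrable processes (Pisier [11]; see [10, Chapter 11], and Hahn and Klass [5] for a sharp condition on an interval). Comparing the dimension with the number of available moments is equally classical in parametric estimation [7]. Examples in which a minimum contrast estimator fits individual observations go back to Bahadur [1], and Birgé and Massart [2] obtained suboptimal rates for classes of large entropy. We draw on these ideas. The additional point is a dichotomy. When the integral converges, the fine details of a member of the class can fit essentially only one observation. When it diverges, they may fit all observations at once.

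The integral test is proved in Section 2. Section 3 deals with Besov classes and ends with a comparison with $\delta$-net minimizers.

## 2. RESULTS

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for a two-sided bound. A set is $\delta$-separated if its mutual $L_2$-distances exceed $\delta$. Inequalities between functions hold almost everywhere. Whenever $\hat f$ is considered, $\mathcal F$ is assumed countable, so that versions of $Qg$ play no role.

A $\delta$-bracketing $\mathcal F_\delta$ is a finite set of pairs $(g^L,g^U)$ with $\|g^U-g^L\|_2\le\delta$ such that each $g\in\mathcal F$ satisfies $g^L\le g\le g^U$ for one of them. Let $\mathcal F^L_\delta$ and $\mathcal F^U_\delta$ be the sets of lower and upper ends. Let $\varrho(\delta)$ be the maximum of $\|Q(h-h')\|_2/\|h-h'\|_2$ over $h\in\mathcal F_\delta^L$ and $h'\in\mathcal F^U_\delta\cup\mathcal F^L_{2\delta}$ with $h\ne h'$. Put

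$$B_2=\sup_{g\in\mathcal F}\|g\|_2,\qquad G(\delta)=\int_0^\delta\varrho(u)\sqrt{\log\#\mathcal F_u}\,du,\quad 0<\delta\le B_2 .$$

The assumptions of Theorem 2.1 in [12], with their original numbers, are as follows.

1. $\|Ag\|_\infty\le B_\infty$ for all $g\in\mathcal F$.
2. $\|Qh\|_\infty\le B_\infty$ for all ends $h$ of the brackets.
3. $\varrho(\delta)\sqrt{\log\#\mathcal F_\delta}$ is nonincreasing.
4. $G(B_2)<\infty$.
5. $\varrho(\delta)=c\delta^{-a}$ on $(0,B_2]$, where $c>0$ and $0\le a<1$.
6. $Qg\ge0$ whenever $g\ge0$.
7. $G(\delta)/\delta^2$ is decreasing, and $G(\delta)\delta^{a-1}\to\infty$ as $\delta\to0$.
8. For some $D$ and every $L_2$-ball $K_\delta$ of sufficiently small radius $\delta$, the set $K_\delta\cap\mathcal F$ has a $\delta$-bracketing with at most $D$ elements.

Our examples live on the circle $\mathbb T=[0,1)$. For $\beta\ge0$, let $A_\beta$ multiply the $l$th Fourier coefficient by $(1+4\pi^2l^2)^{-\beta/2}$. For $\beta>0$ this is convolution with a probability density, the periodized Bessel kernel, and $\beta=2$ corresponds to Laplace errors. In this case $Q=A_\beta^{-1}$. To obtain an operator on $L_2(\mathbb R)$, let $A_\beta$ act as the identity outside $[0,1)$.

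We say that dense minimization *breaks down* if there are $f_0\in\mathcal F$ and $\epsilon_0>0$ such that, when $f=f_0$, every dense minimizer with $\epsilon_n\le\epsilon_0$ satisfies $\|\hat f-f_0\|_2\ge\epsilon_0$ almost surely, for every $n\ge1$.

**Theorem 2.1.** *Let $0\le a<1$.*

(i) *If $\mathcal F$ is countable, assumptions 1, 2 and 5 hold, and*

$$\int_0^{B_2}\varrho(u)\sqrt{\#\mathcal F_u}\,du<\infty,\tag{2.1}$$

*then, for $n\ge2$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\lesssim\Big(\frac{\log n}{n}\Big)^{1/(1+a)}+\epsilon_n .$$

(ii) *Let $N:(0,\infty)\to[1,\infty)$ be nonincreasing, with $N(1)=1$, $N(\delta)\le C_0N(2\delta)$ and*

$$\int_0^1u^{-a}\sqrt{N(u)}\,du=\infty .$$

*Let $A=A_\beta$ with $\beta>1/(2-2a)$. Then there are a countable class of $C^\infty$ densities and bracketings with $\#\mathcal F_\delta\lesssim N(\delta)$ such that assumptions 1–5, 7 and 8 hold, but dense minimization breaks down.*

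The rate in (i) is the one that [12] gives under all eight assumptions when $\log\#\mathcal F_\delta\asymp\log(1/\delta)$. For a bound of the form $\#\mathcal F_\delta\lesssim\delta^{-2(1-a)}\log^{-\theta}(1/\delta)$, positivity can be dropped if and only if $\theta>2$.

*Proof of Theorem 2.1* (i). Let $\nu_n(h)=n^{-1}\sum_ih(Y_i)-\mathbb Eh(Y_1)$. Since $\gamma_n(g)-\gamma_n(f)=\|g-f\|_2^2-2\nu_n(Q(g-f))$, we have

$$\|\hat f-f\|_2^2\le2\epsilon_n+\sup_{g\in\mathcal F}\big\{4\nu_n(Q(g-f))-\|g-f\|_2^2\big\}.\tag{2.2}$$

*Step 1: increments.* Let $l_\delta(g)$ be the lower end of a $\delta$-bracket containing $g$. By assumption 5,

$$\|Q(l_\delta(g)-l_{2\delta}(g'))\|_2\le c\delta^{-a}(3\delta+\|g-g'\|_2).$$

Taking $g'=g$ shows that the sequence $Ql_{2^{-j}\delta}(g)$ converges in $L_2(\mu)$. Its limit is $Qg$, because $Q$ is closed. Hence $\|Qg\|_\infty\le B_\infty$ and $\|Q(g-l_\delta(g))\|_2\lesssim\delta^{1-a}$. Taking now $\delta=\|g-g'\|_2/2$ and using assumption 1, we get

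$$\big(\mathbb E\,[Q(g-g')(Y_1)]^2\big)^{1/2}\lesssim\|g-g'\|_2^{1-a},\qquad g,g'\in\mathcal F.\tag{2.3}$$

*Step 2: fine scales.* It suffices to bound the expected supremum in (2.2) over finite sets $\mathcal F'$ with $f\in\mathcal F'\subset\mathcal F$, uniformly in $\mathcal F'$. Let $\delta_j=2^{-j}B_2$, let $S_j$ be a maximal $\delta_j$-separated subset of $\mathcal F'$, and put $N_j=\#S_j$. Since $N_j\le\#\mathcal F_u$ for $u\le\delta_j$, condition (2.1) gives

$$\sum_{j\ge0}\delta_j^{1-a}\sqrt{N_j}\lesssim1.\tag{2.4}$$

Give each point of $S_j$ a parent in $S_{j-1}$ within distance $\delta_{j-1}$. As $S_j=\mathcal F'$ for large $j$, each $g\in\mathcal F'$ has ancestors $g_j\in S_j$. Write $\ell_j^g=Q(g_j-g_{j-1})$. Let $J$ be the least index with $\delta_J^{1-a}\le n^{-2}$, so that $N_J\lesssim n^4$ by (2.4). Put $h_g=Q(g-g_J)=\sum_{j>J}\ell_j^g$.

For $i\le j$, the pair $(\ell_i^g,\ell_j^g)$ is determined by $g_j$, so it takes at most $N_j$ values. Bounding a maximum by the root of the sum of squares, and using independence and (2.3), we obtain

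$$\mathbb E\max_g|\ell_i^g(Y_1)\ell_j^g(Y_2)|\lesssim\delta_i^{1-a}\delta_j^{1-a}\sqrt{N_j}.$$

Sum over $J<i\le j$ and over the two orders of $Y_1,Y_2$. By (2.4),

$$\mathbb E\max_g|h_g(Y_1)h_g(Y_2)|\lesssim\delta_J^{1-a}\le n^{-2}.$$

The sum $V_g=\sum_{s=1}^n|h_g(Y_s)|$ satisfies

$$V_g^2\le2B_\infty V_g+\sum_{s\ne s'}|h_g(Y_s)h_g(Y_{s'})|,$$

and therefore $\mathbb E\max_gV_g\lesssim1$. Also $\mathbb E|h_g(Y_1)|\lesssim n^{-2}$ by (2.3). Consequently,

$$\mathbb E\max_g|\nu_n(h_g)|\lesssim1/n.\tag{2.5}$$

*Step 3: the coarse scale.* Fix $g\in S_J$ and $t>0$. By Bernstein's inequality and (2.3), with probability at least $1-e^{-t}$,

$$\nu_n(Q(g-f))\lesssim\|g-f\|_2^{1-a}\sqrt{t/n}+t/n .$$

On this event Young's inequality gives

$$4\nu_n(Q(g-f))-\tfrac12\|g-f\|_2^2\lesssim(t/n)^{1/(1+a)}+t/n .$$

A union bound over the $N_J\lesssim n^4$ points shows that the expected maximum of the left side over $S_J$ is $O((\log n/n)^{1/(1+a)})$. Finally, $\|g-f\|_2^2\ge\frac12\|g_J-f\|_2^2-4\delta_J^2$ for $g\in\mathcal F'$. Together with (2.2) and (2.5), this proves the claim. □

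For part (ii) we need two lemmas. The first reduces most of the assumptions to estimates of distances.

**Lemma 2.2.** *Let $A=A_\beta$, where $\beta>0$ or $\beta=a=0$. Let $\mathcal F$ be an infinite class of densities on $\mathbb T$ with $\sup_{g\in\mathcal F}\|Qg\|_\infty<\infty$ and*

$$\|g-g'\|_\infty\lesssim\|g-g'\|_2,\qquad\|Q(g-g')\|_2\lesssim\|g-g'\|_2^{1-a},\qquad g,g'\in\mathcal F.\tag{2.6}$$

*Suppose that the largest size $P(\delta)$ of a $\delta$-separated subset grows at most polynomially in $1/\delta$. Then assumptions 1–5 and 7 hold for some bracketings with $\#\mathcal F_\delta\le P(c_1\delta)$, where $c_1>0$.*

*Proof.* Take increasing sets $S_j$, each maximal $2^{-j}$-separated in $\mathcal F$. Given $\delta\le2B_2$, let $j$ be least with $C2^{-j}\le\delta/4$, where $C$ is the first constant in (2.6). For any $\tau\in[0,1]$ and integer $l\ge1$, the pairs

$$\big(g-\delta/4,\ \ g+\delta/4+\tau\delta(1+\cos2\pi lx)/4\big),\qquad g\in S_j,$$

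form a $\delta$-bracketing.

For $\tau=0$, every difference in the definition of $\varrho(\delta)$ has the form $g-g'+\mathrm{const}$ with $g,g'\in S_j$. Both $g-g'$ and $Q(g-g')$ have mean zero, and $Q1=1$. Thus (2.6) gives $\varrho(\delta)\le c\delta^{-a}$ for a suitable $c$. If $\beta=a=0$, then $\varrho\equiv1$ and we keep $\tau=0$. If $\beta>0$, then $\varrho(\delta)$ is continuous in $\tau$, and it exceeds $c\delta^{-a}$ for $\tau=1$ and large $l$. So $l$ and $\tau$ can be chosen to give equality for each $\delta\le B_2$. For larger $\delta$ we keep $\tau=0$.

Within a bracket, $Q(g^U-g^L)$ is a combination of $1$ and one cosine. Its supremum is therefore at most twice its $L_2$-norm, which is $O(\delta^{1-a})$. This gives assumption 2. Assumption 1 holds because $A$ does not increase the supremum norm. Assumptions 3 and 4 are immediate. Assumption 7 follows since $G$ is concave, $G(\delta)\ge c\delta^{1-a}\sqrt{\log\#\mathcal F_\delta}$ and $\#\mathcal F_\delta\to\infty$. □

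We now describe the construction. Its data are $A=A_\beta$ with $\beta\ge0$, a nonincreasing positive sequence $(d_i)_{i\ge1}$, an integer $b\ge1$ and numbers $e_i\in[0,1]$ such that

$$d_{i+b}\le d_i/4,\qquad\sum_ie_i=\infty,\qquad e_i\le2^{i\max(\beta,1/2)}d_i.\tag{2.7}$$

Fix an integer $R\ge\max(\beta,1)$. Let $\zeta=\xi^{(R)}$, where $\xi\in C_c^\infty(-2,2)$ equals $x^R/R!$ on $[-1,1]$. For $j\ge2$, regard $\zeta_j(x)=\zeta(2^jx)$ as a function on $\mathbb T$. It has mean zero and equals $1$ for $|x|\le2^{-j}$. Its $l$th Fourier coefficient is $O(2^{-j}\min\{|2^{-j}l|^R,|2^{-j}l|^{-2}\})$. Scaling and summation over $l$ give, respectively,

$$\|\zeta_j\|_2\lesssim2^{-j/2},\qquad\|A\zeta_j\|_\infty\lesssim2^{-j\beta}.\tag{2.8}$$

We build a peak of height one from many low bumps, as in the usual proof that points have zero capacity at a critical Sobolev exponent. Let $\lambda>0$. Since $\sum e_i=\infty$, we can choose successively integers $1=i_1<i_2<\dots$ and weights $c_{m,j}$, indexed by $m<j<i_{m+1}-i_m$, such that

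$$0\le c_{m,j}\le\lambda2^{-Ri_m}e_{i_m+j},\qquad\sum_jc_{m,j}=1.$$

For a binary sequence $\omega$, put

$$x_{m,j}=\sum_{l=1}^j\omega_{i_m+l}2^{-l},\qquad v_{\omega,m}=\omega_{i_m}\sum_jc_{m,j}\,\zeta_j(\cdot-x_{m,j}).$$

Thus the first digit of the $m$th block switches a peak on, and the other digits of the block locate it. Let $\Omega$ consist of the sequences with finitely many ones for which the functions $v_{\omega,m}$ have pairwise disjoint supports. For $\omega\in\Omega$, define

$$v_\omega=\sum_mv_{\omega,m},\qquad t_\omega(x)=\sum_i\omega_id_i\cos(2\pi r_ix),$$

where $r_i\in\{1,\dots,b\}$ and $r_i\equiv i\pmod b$. Finally, with $\eta>0$ and $\varphi(x)=\cos(2\pi(b+1)x)$, let

$$g_\omega=A\big(1+\eta(t_\omega+v_\omega)\big),\qquad f_0=A(1+\eta\varphi/4),\qquad\mathcal F=\{f_0\}\cup\{g_\omega:\omega\in\Omega\}.$$

Suppose that $\omega$ and $\omega'$ first differ at the index $i$. The coefficient of $\cos(2\pi r_ix)$ in $t_\omega-t_{\omega'}$ has modulus at least $2d_i/3$, and $\sum_{l\ge i}d_l\lesssim d_i$. Hence, in any fixed norm on the span of the $b$ cosines,

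$$\|t_\omega-t_{\omega'}\|\asymp d_i.\tag{2.9}$$

The term $(m,j)$ of $v_\omega$ depends only on the digits up to $i_m+j$. So, for any translation invariant norm with $\|\zeta_j\|\lesssim2^{-\kappa j}$, where $0\le\kappa\le R$,

$$\|v_\omega-v_{\omega'}\|\lesssim\lambda\sum_{l\ge i}e_l2^{-\kappa l}.\tag{2.10}$$

The constants in (2.9) and (2.10) do not depend on $\lambda$.

**Lemma 2.3.** *If $\lambda$ and $\eta$ are small enough, then:*

(a) *$\mathcal F$ consists of $C^\infty$ densities with $1/2\le Qg\le3/2$;*

(b) *$\|g_\omega-g_{\omega'}\|_2\asymp d_i$, with $i$ as above, and $\inf_\omega\|g_\omega-f_0\|_2>0$;*

(c) *for any distinct $y_1,\dots,y_n\in\mathbb T$, there is a sequence in $\Omega$ along which $\|g_\omega-1\|_2\to0$ and $Qg_\omega(y_s)\to1+\eta$ for all $s$;*

(d) *dense minimization breaks down.*

*Proof.* The functions $t_\omega$ and $v_\omega$ have mean zero and are uniformly bounded, the latter because the supports are disjoint. This gives (a).

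Apply (2.10) to the norm $\|A\,\cdot\,\|_2$ with $\kappa=\max(\beta,1/2)$. By (2.7) and (2.8), $\|A(v_\omega-v_{\omega'})\|_2\lesssim\lambda d_i$. For small $\lambda$, (2.9) now yields the first part of (b). Taking $\omega'=0$ gives $\|Av_\omega\|_2\lesssim\lambda$. Hence, for small $\lambda$,

$$\langle f_0-g_\omega,\varphi\rangle=\eta\langle A\varphi,\varphi\rangle/4-\eta\langle Av_\omega,\varphi\rangle$$

is bounded away from zero, which is the second part.

For (c), switch on the blocks $m+1,\dots,m+n$, fill block $m+s$ with the binary digits of $y_s$, and set all other digits to zero. Then $v_{\omega,m+s}$ equals $1$ at $y_s$ and is supported within $3\cdot2^{-m}$ of $y_s$. For large $m$ we thus have $\omega\in\Omega$ and $v_\omega(y_s)=1$ for all $s$. As $m\to\infty$, (2.9) and (b) with $\omega'=0$ give $\|t_\omega\|_\infty\to0$ and $\|g_\omega-1\|_2\to0$.

The observations are almost surely distinct, so (c) gives $\inf_{\mathcal F}\gamma_n\le-1-2\eta$. On the other hand, $\|f_0\|_2\ge1$ and $Qf_0\le1+\eta/4$, so $\gamma_n(f_0)\ge-1-\eta/2$. Thus $\hat f\ne f_0$ whenever $\epsilon_n\le\eta$, and (d) follows from (b). □

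*Proof of Theorem 2.1* (ii). The function $N$ is unbounded, so $d_i=\sup\{\delta:N(\delta)\ge2^i\}$ lies in $(0,1]$. If $2^b\ge C_0^2$, then $d_{i+b}\le d_i/4$. Since

$$\sqrt{N(\delta)}\lesssim1+\sum_i2^{i/2}\mathbf 1\{\delta\le d_i\},$$

divergence of the integral implies $\sum_i2^{i/2}d_i^{1-a}=\infty$. The indices with $d_i<2^{-\beta i}$ contribute a finite amount, because $\beta(1-a)>1/2$. Put $e_i=0$ for these indices and $e_i=\min\{1,2^{i/2}d_i^{1-a}\}$ for the others. Then

$$\sum_ie_i=\infty,\qquad e_i2^{-\beta i}\le d_i,\qquad e_i2^{-i/2}\le d_i^{1-a}.$$

So (2.7) holds, and Lemma 2.3 provides a class over which dense minimization breaks down. By (2.8)–(2.10),

$$\|g_\omega-g_{\omega'}\|_\infty\lesssim d_i,\qquad\|Q(g_\omega-g_{\omega'})\|_2\lesssim d_i^{1-a}.$$

With Lemma 2.3 (b), this proves (2.6) for such pairs. For pairs containing $f_0$, it follows from (a) and (b).

Two functions $g_\omega$ at distance above $\delta$ differ in a digit with $d_i>c_2\delta$. Every such index satisfies $2^i\le N(c_2\delta)$. Therefore $P(\delta)\le1+N(c_2\delta)\lesssim N(\delta)$, which grows at most polynomially. Lemma 2.2 gives assumptions 1–5 and 7 with $\#\mathcal F_\delta\lesssim N(\delta)$.

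It remains to check assumption 8. The functions $g_\omega$ in a ball $K_\delta$ share all digits with $d_i>C\delta$. For small $c_3$, those which share all digits with $d_i>c_3\delta$ are uniformly within $\delta/2$ of one another, so they fit in one $\delta$-bracket. By (2.7), the number of indices with $c_3\delta<d_i\le C\delta$ is bounded. One more bracket covers $f_0$. □

**Remark 2.4.** Under the hypotheses of (i), no estimator has a better rate in general. Take $\beta=a/(1-a)$, and let $\mathcal F$ consist of $1$ and the functions $g_l=1+\frac12l^{-1/(1-a)}\cos2\pi lx$, $l\ge1$. Lemma 2.2 applies with $P(\delta)\lesssim\delta^{a-1}$, so (2.1) holds. The functions $g_l$ with $L\le l<2L$ are at mutual distances of order $\delta=L^{-1/(1-a)}$. The Kullback–Leibler divergence of $Ag_l$ from $1$ is at most $\|Ag_l-1\|_2^2\lesssim\delta^{2+2a}$. Choose $L$ so that $n\delta^{2+2a}$ is a small multiple of $\log n$. Fano's method [14, Theorem 2.5] then bounds the minimax risk below by a multiple of $\delta^2\asymp(\log n/n)^{1/(1+a)}$.

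## 3. FUNCTIONAL CLASSES AT THE EDGE OF THE ASSUMPTIONS

Let $2\le p<\infty$ and $\alpha>0$. We write

$$\|h\|_{(\alpha)}=\|h\|_p+\sup_{t>0}t^{-\alpha}\omega_{[\alpha]+1}(h,t)_p$$

for the norm of $B^\alpha_{p,\infty}$, where $\omega_r(h,t)_p$ is the $r$th modulus of smoothness [3]. Proposition 3.1 in [12] states that, for $\alpha>1/p$, assumption 8 holds for every $\mathcal F\subset B^\alpha_{p,\infty}$ such that

$$\|g-g'\|_{(\alpha)}\le M\|g-g'\|_2,\qquad g,g'\in\mathcal F,\tag{3.1}$$

for some finite $M$.

We work with periodic spaces and use two standard facts (cf. [3] and [13, Chapter 3]). For $s>0$, the space $B^s_{p,\infty}$ embeds in $L_q$ if $q\ge p$ and $s>1/p-1/q$. Moreover, $A_\beta$ maps $B^s_{p,\infty}$ isomorphically onto $B^{s+\beta}_{p,\infty}$. Theorems 3.1 (i) and 3.2 hold equally for the non-periodic norm of [12], because their upper bounds use only that smaller norm.

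Call $\mathcal F$ *$k$-homogeneous*, with constant $C_1$, if every $t$-separated subset of diameter at most $r$ has at most $C_1(r/t)^k$ points, for $0<t\le r$. The infimum of such $k$ is the Assouad dimension [6].

**Theorem 3.1.** *Let $2\le p<\infty$ and $\alpha,k>0$.*

(i) *Assumption 8 holds for all $k$-homogeneous classes satisfying* (3.1) *if and only if $\alpha>1/p-1/k$.*

(ii) *Let $A=A_\beta$ with $0\le\beta<\alpha$. If $\alpha-\beta>1/p-1/k$, then for every countable $k$-homogeneous class satisfying* (3.1) *and assumption 1,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2\lesssim1/n+\epsilon_n .$$

*If $\alpha-\beta\le1/p-1/k$, there is such a class, with $Q\mathcal F$ uniformly bounded, over which dense minimization breaks down.*

Let $D(M)$ be the least $D\le\infty$ such that, for every class satisfying (3.1) and every ball $K_\delta$, the set $K_\delta\cap\mathcal F$ has a $\delta$-bracketing with at most $D$ elements.

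**Theorem 3.2.** *Let $2\le p<\infty$, $\alpha>0$ and $M\ge M_0(\alpha,p)$. If $\alpha<1/p$, then $D(M)=\infty$. Otherwise, with constants depending only on $\alpha$ and $p$,*

$$\log D(M)\asymp\begin{cases}M^{1/\alpha},&\alpha>1/p,\\ M^p\log M,&\alpha=1/p.\end{cases}$$

The upper bounds use Kolmogorov's chaining inequality, which we need with its constant. Let $S$ be countable and $k$-homogeneous, of diameter at most $r$. Let random variables $X_g$ satisfy $\|X_g-X_{g'}\|_q\le\Lambda\|g-g'\|_2$ for some $q>\max(k,1)$. Then

$$\Big\|\sup_{g,g'\in S}|X_g-X_{g'}|\Big\|_q\le\frac{4\Lambda r\,C_1^{1/q}}{1-2^{k/q-1}}.\tag{3.2}$$

Indeed, one may take $S$ finite and chain through maximal $r2^{-j}$-separated subsets. There are at most $C_12^{jk}$ links at level $j$, so their maximum has $L_q$-norm at most $(C_12^{jk})^{1/q}\Lambda r2^{1-j}$.

*Proof of Theorem 3.1.* Put $s=\alpha-\beta$, with $\beta=0$ in part (i).

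Suppose that $s>1/p-1/k$. Choose $q>\max(p,k)$ with $s>1/p-1/q$. By (3.1) and the two facts above, $\|Q(g-g')\|_q\lesssim\|g-g'\|_2$ on $\mathcal F$.

For (i), let $S\subset\mathcal F$ have diameter at most $r$. Apply (3.2) to $X_g=g$, on the probability space $\mathbb T$, with $g$ in a countable dense subset of $S$. The pointwise infimum and supremum form a bracket of size at most $Cr$. It contains $S$, since brackets are closed in $L_2$. By homogeneity, $K_\delta\cap\mathcal F$ is covered by a bounded number of sets of diameter $\delta/C$. This gives assumption 8.

For (ii), the Marcinkiewicz–Zygmund inequality and assumption 1 give $\|\nu_n(Q(g-g'))\|_q\lesssim n^{-1/2}\|g-g'\|_2$. Let $Z(r)$ be the supremum of $|\nu_n(Q(g-f))|$ over $g\in\mathcal F$ with $\|g-f\|_2\le r$. By (3.2), $\|Z(r)\|_q\lesssim rn^{-1/2}$. With $r_j=2^jn^{-1/2}$, the supremum in (2.2) is at most

$$4Z(r_0)+\sum_{j\ge1}\big(4Z(r_j)-r_j^2/4\big)_+ .$$

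Since $(x-y)_+\le x^qy^{1-q}$ and $q>2$, its mean is at most $Cn^{-1}\sum_{j\ge0}2^{j(2-q)}\lesssim1/n$.

Now suppose that $s\le1/p-1/k$, so that $k>p\ge2$. The choice $d_i=2^{-i/k}$, $e_i=1$ satisfies (2.7), and we take the class of Lemma 2.3. It satisfies assumption 1, and dense minimization breaks down over it. By part (b) of the lemma, the functions $g_\omega$ in a $t$-separated set of diameter $r$ are distinguished by at most $k\log_2(r/t)+C$ digits. So the class is $k$-homogeneous. Furthermore, $\|\zeta_j\|_{(s)}\lesssim2^{j(s-1/p)}\le2^{-j/k}$. Thus (2.9) and (2.10) give

$$\|g_\omega-g_{\omega'}\|_{(\alpha)}\asymp\|Q(g_\omega-g_{\omega'})\|_{(s)}\lesssim d_i\asymp\|g_\omega-g_{\omega'}\|_2 .$$

As $f_0$ is smooth and at positive distance from the rest of the class, (3.1) holds. This completes (ii).

Finally, let $\beta=0$, and let $K_\delta$ have centre $1$ and radius $\delta<\eta$. Suppose that $K_\delta\cap\mathcal F$ has a finite $\delta$-bracketing. For i.i.d. uniform points $y_i$, the law of large numbers applied to the upper ends gives, almost surely,

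$$\limsup_{n\to\infty}\ \sup_{g\in K_\delta\cap\mathcal F}\frac1n\sum_{i=1}^ng(y_i)\le1+\delta .$$

By Lemma 2.3 (c), the supremum is at least $1+\eta$ for every $n$. This contradiction shows that assumption 8 fails. □

*Proof of Theorem 3.2.* For $\alpha<1/p$, apply Theorem 3.1 (i) with $1/k=1/p-\alpha$. For $\alpha>1/p$, the upper bound is obtained in the proof of Proposition 3.1 in [12]. Three estimates remain.

*Upper bound for $\alpha=1/p$.* Let $P_j$ average over the dyadic intervals of length $2^{-j}$. Then $\|h-P_jh\|_p\lesssim2^{-j/p}\|h\|_{(1/p)}$. Hence $\|(P_{j+1}-P_j)h\|_q\lesssim2^{-j/q}\|h\|_{(1/p)}$, uniformly in $q\ge p$. Summation gives

$$\|h\|_q\lesssim q\|h\|_{(1/p)}.\tag{3.3}$$

Choose $m=2^J\asymp M^p$ so that $\|h-P_Jh\|_2\le\|h\|_2/2$ for all differences $h$ of members of $\mathcal F$. Then $P_J$ maps $\mathcal F$ into an $m$-dimensional Euclidean space and multiplies distances by factors in $[1/2,1]$. By comparison of volumes, $\mathcal F$ is $m$-homogeneous with $C_1=5^m$.

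Use (3.2) and (3.3) with $q=2m$. As in the preceding proof, every subset of diameter $r$ lies in a bracket of size $CmMr$. At most $(C'mM)^m$ sets of diameter $\delta/(CmM)$ cover $K_\delta\cap\mathcal F$. Thus $\log D(M)\lesssim M^p\log M$.

*Lower bound for $\alpha>1/p$.* By Hoeffding's inequality and greedy selection, there is a set $X\subset\{-1,1\}^m$ with $\#X\ge e^{m/18}$ and all Hamming distances at least $m/3$. Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_2=1$. For $x\in X$, put $T_x(y)=\sum_{i=1}^mx_i\phi(my-i+1)$. Then

$$\|T_x\|_2=1,\qquad\|T_x\|_{(\alpha)}\lesssim m^\alpha,\qquad\|T_x-T_{x'}\|_2\ge2/\sqrt3\quad(x\ne x').$$

These functions satisfy (3.1) with $M\lesssim m^\alpha$. They lie in the unit ball, and no bracket of size $1$ contains two of them. Hence $\log D(Cm^\alpha)\ge m/18$.

*Lower bound for $\alpha=1/p$.* Let $m$ be large and $U=\lfloor\log_4m^{1/p}\rfloor$. For $z=(z_0,\dots,z_{U-1})\in X^U$, put $F_z=\sum_u4^{-u}T_{z_u}$. Then $\|F_z\|_2\le4/3$ and $\|F_z\|_\infty\le2\|\phi\|_\infty$. If $z$ and $z'$ first differ at $u$, then

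$$\|F_z-F_{z'}\|_2\ge\Big(\frac2{\sqrt3}-\frac23\Big)4^{-u}\ge0.45\cdot4^{-u},\qquad\|F_z-F_{z'}\|_{(1/p)}\lesssim m^{1/p}4^{-u}.\tag{3.4}$$

Choose $\mathcal Z\subset X^U$ with $\#\mathcal Z=8^L$ and $L$ as large as possible. Then $L\asymp mU\asymp m\log m$.

For each $z\in\mathcal Z$ and $L<j\le2L$, pick a dyadic interval $I_j(z)$ of length $2^{-j}$, independently and uniformly. Let $E$ be a union of dyadic intervals of length $4^{-L}$, with measure at most $1/2$. The number of $z$ whose $L$ intervals all lie in $E$ is binomial, with mean at most $8^L2^{-L}=4^L$. It reaches $6\cdot4^L$ with probability at most $(e/6)^{6\cdot4^L}<2^{-6\cdot4^L}$. There are at most $2^{4^L}$ sets $E$. So we can fix the intervals in such a way that

$$\Big|\bigcup_{z\in\mathcal Z'}\bigcup_jI_j(z)\Big|>\frac12\qquad\text{whenever }\mathcal Z'\subset\mathcal Z,\ \ \#\mathcal Z'\ge6\cdot4^L.\tag{3.5}$$

Let $\chi_I\ge0$ be a rescaled copy of a fixed smooth function, equal to $1$ on $I$ and supported in the concentric interval of triple length. Put

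$$w_z=\sum_{j=L+1}^{2L}\chi_{I_j(z)},\qquad H=5+4\|\phi\|_\infty,\qquad g_z=F_z+Hw_z .$$

The support of $w_z$ has measure at most $3\cdot2^{-L}\le1/4$. Also $\|Hw_z\|_2\lesssim2^{-L/2}$, so $\|Hw_z\|_2\le4^{-U}/10$ for large $m$. Since there is only one bump of each width,

$$\omega_1(w_z,t)_p\lesssim\sum_j2^{-j/p}\min\{1,2^jt\}\lesssim t^{1/p}.$$

Thus $\|w_z\|_{(1/p)}\lesssim1$, whatever the value of $L$. As $4^u\le m^{1/p}$, it follows from (3.4) that $\{g_z\}$ satisfies (3.1) with $M\lesssim m^{1/p}$. This class lies in the ball of radius $2$ about zero.

Suppose that a bracket contains at least $6\cdot4^L$ of the $g_z$. By (3.5), its upper end is at least $H-2\|\phi\|_\infty$ on a set of measure above $1/2$. Its lower end is at most $2\|\phi\|_\infty$ outside the support of any one of the corresponding $w_z$. Its width is therefore at least $5$ on a set of measure $1/4$, and its size exceeds $2$. Hence

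$$D(Cm^{1/p})\ge\frac{8^L}{6\cdot4^L}=\frac{2^L}6 .$$

Since $L\asymp m\log m$ and $D$ is nondecreasing, the proof is complete. □

Restricting the radii of the balls, as assumption 8 allows, does not affect these lower bounds. If $\mathcal F_0$ is one of the two finite classes just constructed, then $\bigcup_{l\ge1}8^{-l}(\mathcal F_0+5)$ satisfies (3.1) with a constant of the same order and contains arbitrarily small copies of $\mathcal F_0$.

The breakdown in Theorems 2.1 and 3.1 is a defect of the estimator, not of the estimation problem. When $A\mathcal F$ and $Q\mathcal F$ are uniformly bounded, Theorem 1 in [8] bounds the risk of the minimizer over a $\delta$-net $S$ by a multiple of $\delta^2+\varrho_S^2(1+\log\#S)/n$. Here $\varrho_S\ge1$ is the largest ratio $\|Q(g-g')\|_2/\|g-g'\|_2$ on $S$. In our examples a maximal $\delta$-separated set has $\varrho_S\lesssim\delta^{-a}$ and $\log\#S\lesssim\log(1/\delta)$, with $a=0$ in Theorem 3.1. The $\delta$-net minimizer therefore attains the rate $(\log n/n)^{1/(1+a)}$ on the very classes over which the dense minimizer is inconsistent. The regularizing effect of discretization, emphasized in [12], can thus decide consistency even for locally finite-dimensional classes.
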